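\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\merge}{\textsc{CD-Mani-Merge}}
\newcommand{\mergeinf}{\textsc{CD-Mani-Merge}$^{\infty}$}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\wone}{\textsf{W[1]}}
\newcommand{\np}{\textsf{NP}}
\newcommand{\NF}{N_{\mathrm F}}
\newcommand{\NB}{N_{\mathrm B}}
\newcommand{\NR}{N_{\mathrm R}}
\newcommand{\vs}{v^{\star}}
\newcommand{\us}{u^{\star}}
\newcommand{\ord}[1]{\overrightarrow{#1}}
\newcommand{\problembox}[3]{%
\begin{center}
\begin{tabular}{|lp{0.78\textwidth}|}\hline
\multicolumn{2}{|l|}{#1}\\ \hline
\textbf{Given:} & #2\\
\textbf{Question:} & #3\\ \hline
\end{tabular}
\end{center}}

\title{Why Is It Hard to Raise a CD Index by Merging Papers?\\ A Short Proof for Thresholds Below One}
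\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consolidation-disruption index (CD index) scores a paper by how far it displaces its own references. Yang (IJCAI 2024; full version 2026) stated that, for every fixed rational $d$ with $0<d<1$, deciding whether $\beta$ merges can give one of a scholar's papers a CD index of at least $d$ is \wone-hard with respect to $\beta$, even if citations are acyclic and only disjoint pairs of papers are eligible for merging. We give a short proof of this theorem. It starts from plain \clique, uses four citation rules, and handles all these thresholds without case distinctions. It also repairs the proof in the full version, whose reduction maps some No-instances to Yes-instances.
\end{abstract}

\begin{flushright}
\small With little, one gains; with much, one is confused.\\
\textit{Laozi, Daodejing, Chapter 22}
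\end{flushright}

\section{Introduction}

When a bibliometric index is used to judge scholars, it matters whether they can influence it by editing their publication records. One available edit is to declare several entries to be versions of the same work and merge them.

The CD index of Funk and Owen-Smith~\cite{FO} is assigned to an individual paper. It is high when later work cites the paper and ignores its references. It was designed for patents, and Wu, Wang, and Evans~\cite{WWE} brought it to scientific articles.

Yang~\cite{Y24,Y26} introduced the problems of manipulating this index. In the merging problem \merge, a scholar may perform $\beta$ merges of papers that are adjacent in a compatibility graph, and wants $\ell$ of their papers to end up with index at least~$d$. The leading result \cite[Theorem~1]{Y26} says that, for every fixed rational $0<d<1$, this problem is \wone-hard with respect to $\beta$, even if $\ell=1$, the components of the compatibility graph have at most two papers, and the citation digraph is acyclic. This theorem is our subject. We contribute the following.

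\begin{enumerate}
\item[(1)] We prove the theorem, with all its restrictions, by a simpler reduction (Theorem~\ref{thm-main}). In our instances a choice of merges is a set $M$ of edges of a graph, and the only relevant index depends on $M$ through a single number: the number of edges in $M$ minus the number of their endpoints. The hardness of \clique{} is the only external result used.
\item[(2)] The same reduction with one extra gadget gives \cite[Theorem~2]{Y26}: for the same thresholds and graph restrictions, the variant without a bound on the number of merges is \np-hard for $\ell=2$ (Theorem~\ref{thm-inf}).
\item[(3)] We observe that the reduction behind both theorems in~\cite{Y26} is incorrect as written (Remark~\ref{rem-gap}). Our proofs show that neither statement needs to change.
\end{enumerate}

Table~\ref{tab} compares the two reductions. Section~\ref{sec-related} credits earlier work, Sections~\ref{sec-pre} and~\ref{sec-problems} give the definitions, Section~\ref{sec-merge} contains the proofs, and Section~\ref{sec-end} concludes.

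\begin{table}[ht]
\caption{The two reductions for Theorem~\ref{thm-main}, where $d=p/q$ and $\kappa$ is the clique size.}
\label{tab}
\centering\small
\begin{tabular}{|l|l|l|}\hline
 & Yang~\cite{Y26} & this paper\\ \hline
source problem & \clique{} on regular graphs & \clique\\
citation rules & six & four\\
padding & three sets of papers & one set of papers, isolated edges\\
cases for $d$ & $1/3$, then $q\ge p+2$ and $q=p+1$ & one\\
sets of the focal paper that vary & $\NB$ and $\NR$ & $\NR$ only\\
budget $\beta$ & $\kappa$ & $\kappa(\kappa-1)/2$\\ \hline
\end{tabular}
\end{table}

\section{Related Works}
\label{sec-related}

De Keijzer and Apt~\cite{KA} studied the complexity of raising the h-index by merging. Van Bevern et al.~\cite{vB} added compatibility graphs and a bound on the number of merges, and Pavlou and Elkind~\cite{PE} treated the g-index and the i10-index.

The closest work is Yang's; our references to its proofs are to the July 2026 version~\cite{Y26}. We keep several of its devices. These are a focal paper with a calibrated number of citations, merges that turn a paper into a reference of the focal paper, and a common reference that holds down the indices of competing papers. Padding the input graph to obtain divisibility appears in the proof of \cite[Theorem~16]{Y26}, and simulating the budget by a second focal paper appears in that of \cite[Theorem~2]{Y26}. We make two changes. Merges select edges rather than vertices, and the focal paper itself cites the common reference. That one reference then both suppresses the competitors and creates the reward for merging.

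The counting argument that ends our proof is also known. Gaspers et al.~\cite[Lemma~2]{GKOSS} used it to show that finding a small set violating Hall's condition in a bipartite graph is \wone-hard. We prove what we need directly.

\section{Preliminaries}
\label{sec-pre}

The model is that of~\cite{Y26}.

\subsection{Citation Digraphs and the CD Index}

The vertices of a \emph{citation digraph} are called \emph{papers}. If $(u,v)$ is an arc, then $u$ \emph{cites} $v$, and $v$ is a \emph{reference} of $u$. Fix a paper $v$. Among the papers that are neither $v$ nor a reference of $v$, let
\begin{itemize}
\item $\NF(v)$ consist of those that cite $v$ and no reference of $v$;
\item $\NB(v)$ consist of those that cite $v$ and some reference of $v$;
\item $\NR(v)$ consist of those that cite some reference of $v$ but not $v$.
\end{itemize}

\begin{definition}[CD Index]
The \emph{CD index} of $v$ is
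\[
\frac{|\NF(v)|-|\NB(v)|}{|\NF(v)|+|\NB(v)|+|\NR(v)|}.
\]
It is undefined when all three sets are empty.
\end{definition}

We certify acyclicity by a \emph{topological ordering}, a list of the papers in which every arc points forward. In such a list, $\ord{X}$ stands for the members of $X$ in any order.

\subsection{The Merging Operation}

\begin{definition}[Merging Operation]
Let $\mathcal P$ be a partition of a set $W$ of papers of a citation digraph $D$. The digraph $D^{\mathcal P}$ arises by identifying the members of each part to a single paper and discarding loops and repeated arcs. The papers arising from the parts form the set $W^{\mathcal P}$. A \emph{merge} is a part with at least two members.
\end{definition}

A paper that is alone in its part keeps its name. A \emph{compatibility graph} $H$ is an undirected graph on the papers, and $\mathcal P$ \emph{complies with} $H$ if all its parts are cliques of $H$.

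\subsection{Parameterized Complexity and the Source Problem}

To prove a problem \wone-hard, it suffices to reduce a \wone-hard problem to it in polynomial time so that the new parameter is bounded by a computable function of the old one. We start from the following problem, which is \np-hard~\cite{Karp} and \wone-hard with respect to $\kappa$~\cite{DF}.

\problembox{\clique}
{A simple graph $G=(V,E)$ and an integer $\kappa$ with $1\le\kappa\le |V|$.}
{Are there $\kappa$ pairwise adjacent vertices in $G$?}

We may assume $\kappa\ge4$, since adding a vertex adjacent to all others and increasing $\kappa$ by one preserves the answer. For $M\subseteq E$, we write $V(M)$ for the set of endpoints of edges in $M$.

\section{The Manipulation Problems}
\label{sec-problems}

In the following problem, $W$ represents the scholar's own papers.

\problembox{\merge}
{A citation digraph $D$, a set $W$ of its papers, a compatibility graph $H$, integers $\ell$ and $\beta$, and a rational $d$ with $0<d\le1$.}
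{Does $W$ have a partition $\mathcal P$, complying with $H$ and containing at most $\beta$ merges, for which $\ell$ or more members of $W^{\mathcal P}$ have CD index at least $d$ in $D^{\mathcal P}$?}

Dropping the bound $\beta$ gives the problem \mergeinf.

\section{Manipulation by Paper Merging}
\label{sec-merge}

The idea is to offer the scholar one merge for each edge of a graph. Every chosen edge removes one paper from the denominator of the focal paper's index, and every endpoint of a chosen edge adds one. The scholar therefore wants many edges on few vertices.

\begin{theorem}[{stated in \cite[Theorem~1]{Y26}}]
\label{thm-main}
Fix a rational $d$ with $0<d<1$. Then \merge{} with threshold $d$ is \wone-hard with respect to $\beta$, and \np-hard. Both hold already for instances with $\ell=1$, an acyclic citation digraph, and a compatibility graph whose connected components have at most two papers.
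\end{theorem}

\begin{proof}
Write $d=p/q$ with integers $0<p<q$. Take an instance $(G,\kappa)$ of \clique{} with $G=(V,E)$ and $\kappa\ge4$, and put
\[
m=|E|,\qquad \beta=\binom{\kappa}{2},\qquad \tau=m-\beta+\kappa .
\]
Adding an isolated edge on two new vertices preserves the answer and increases $m$ and $\tau$ by one. After $O(\beta+q)$ such additions, we may assume that $m>2q$ and that $\tau$ is a positive multiple of $q-p$. We set $\ell=1$ and build the following instance (Figure~\ref{fig}).

\begin{description}
\item[Citation digraph $D$.] The papers are the members of $V$ and of $E$, a copy $E'=\{e':e\in E\}$ of $E$, two papers $\vs$ and $r$, and a set $X$ of $p\tau/(q-p)$ further papers. There are four citation rules:
\begin{itemize}
\item each member of $X$ cites $\vs$;
\item $\vs$ cites each member of $E'$;
\item each $v\in V$ cites the edges $e\in E$ incident with it;
\item each member of $E\cup E'\cup\{\vs\}$ cites $r$.
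\end{itemize}
A topological ordering is $(\ord{X},\vs,\ord{V},\ord{E},\ord{E'},r)$.
\item[Papers allowed to be merged.] $W=E\cup E'\cup\{\vs\}$.
\item[Compatibility graph $H$.] Its edges are the disjoint pairs $\{e,e'\}$ with $e\in E$.
\end{description}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,paper/.style={circle,draw,minimum size=7.5mm,inner sep=0pt}]
\node[draw,rounded corners,minimum size=7.5mm] (X) at (0,0) {$X$};
\node[paper] (s) at (2,0) {$\vs$};
\node[paper] (c) at (4,0) {$e'$};
\node[paper] (e) at (6,0) {$e$};
\node[paper] (u) at (8,0.55) {$u$};
\node[paper] (v) at (8,-0.55) {$v$};
\node[paper] (r) at (4,-1.5) {$r$};
\draw[->] (X)--(s); \draw[->] (s)--(c);
\draw[->] (u)--(e); \draw[->] (v)--(e);
\draw[->] (s)--(r); \draw[->] (c)--(r); \draw[->] (e)--(r);
\draw[dashed,very thick] (c)--(e);
\end{tikzpicture}
\caption{The construction, drawn for one edge $e=\{u,v\}$. The dashed line is an edge of $H$.}
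\label{fig}
\end{figure}

The construction takes polynomial time, and $\beta$ depends only on $\kappa$. The partitions of $W$ complying with $H$ correspond to the sets $M\subseteq E$: the merges are the $|M|$ pairs $\{e,e'\}$ with $e\in M$. Fix any $M$ and perform these merges. Call the $2m-|M|\ge m$ papers arising from $E\cup E'$ the \emph{edge-papers}.

\begin{claim}
\label{cl-others}
Every edge-paper $w$ has CD index less than $d$.
\end{claim}

\begin{proof}
Only $\vs$ and the two endpoints of the underlying edge can cite $w$. Since $\vs$ shares the reference $r$ with $w$, we get $|\NF(w)|\le2$. Moreover, $\vs$ and all other edge-papers cite $r$ and are not references of $w$, so the denominator is at least $m$. The index is thus at most $2/m<1/q\le d$.
\end{proof}

\begin{claim}
\label{cl-focal}
The paper $\vs$ has CD index at least $d$ if and only if
\begin{equation}
\label{eq-key}
|M|-|V(M)|\ \ge\ \beta-\kappa .
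\end{equation}
\end{claim}

\begin{proof}
The papers citing $\vs$ are those of $X$, and they cite nothing else. So $\NF(\vs)=X$ and $\NB(\vs)=\emptyset$. The references of $\vs$ are $r$, the merged pairs, and the unmerged copies $e'$. Apart from $\vs$ and its references, the papers citing $r$ are those of $E\setminus M$, the papers citing a merged pair are those of $V(M)$, and no paper cites an unmerged copy. Hence $\NR(\vs)=(E\setminus M)\cup V(M)$, and the index of $\vs$ is
\[
\frac{|X|}{|X|+m-|M|+|V(M)|}.
\]
Since $|X|/(|X|+\tau)=d$, this is at least $d$ exactly when $m-|M|+|V(M)|\le\tau$, which is~\eqref{eq-key}.
\end{proof}

It remains to show that $G$ has a $\kappa$-clique if and only if some $M\subseteq E$ with $|M|\le\beta$ satisfies~\eqref{eq-key}.

$(\Rightarrow)$ The edge set $M$ of a $\kappa$-clique has $|M|=\beta$ and $|V(M)|=\kappa$.

$(\Leftarrow)$ Take such a set $M$ and let $s=|V(M)|$. From $|M|\le\binom s2$ and~\eqref{eq-key} we obtain
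\[
\frac{s(s-3)}2\ \ge\ |M|-s\ \ge\ \beta-\kappa\ =\ \frac{\kappa(\kappa-3)}2\ >\ 0 .
\]
Thus $s>3$, and since $x(x-3)$ increases for $x\ge3$, we have $s\ge\kappa$. On the other hand, \eqref{eq-key} gives $s-\kappa\le|M|-\beta\le0$. So $s=\kappa$ and $|M|=\binom\kappa2$, which means that $V(M)$ is a $\kappa$-clique.
\end{proof}

No arc joins $e$ and $e'$, so merging never creates a self-citation in these instances. The theorem therefore does not depend on the convention of discarding loops.

The two claims hold for sets $M$ of any size. To dispense with the budget, we follow Yang's idea and let a second focal paper enforce $|M|\le\beta$.

\begin{theorem}[{stated in \cite[Theorem~2]{Y26}}]
\label{thm-inf}
Fix a rational $d$ with $0<d<1$. Then \mergeinf{} with threshold $d$ is \np-hard, already for instances with $\ell=2$, an acyclic citation digraph, and a compatibility graph whose connected components have at most two papers.
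\end{theorem}

\begin{proof}
Take the preceding construction, padded so that also $m\ge\beta$, and put $a=2m-\beta>0$. Add two papers $\us$ and $r'$, a set $Y$ of $(p-1)a$ papers, and a set $Z$ of $(q-p)a$ papers, all isolated in $H$. Let each member of $E\cup E'\cup Y$ cite $\us$, and let each member of $Z\cup\{\us\}$ cite $r'$. Appending $(\ord{Y},\ord{Z},\us,r')$ extends the topological ordering. Put $\us$ into $W$ and set $\ell=2$.

Perform the merges given by a set $M\subseteq E$. The new arcs all end in $\us$ or $r'$, and none starts in $\vs$, so the proofs of Claims~\ref{cl-others} and~\ref{cl-focal} apply unchanged. For the new focal paper,
\[
|\NF(\us)|=2m-|M|+|Y|=pa+\beta-|M|,\qquad \NB(\us)=\emptyset,\qquad |\NR(\us)|=(q-p)a .
\]
Its index is therefore at least $p/q$ exactly when $|M|\le\beta$. So two of the scholar's papers reach the threshold if and only if $|M|\le\beta$ and~\eqref{eq-key} holds. We have shown that such an $M$ exists if and only if $G$ has a $\kappa$-clique.
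\end{proof}

We close the section with the defect mentioned in the introduction.

\begin{remark}
\label{rem-gap}
For $d=1/3$, the proof of \cite[Theorem~1]{Y26} starts from a $t$-regular graph on $n$ vertices with $t>\kappa$. Put $c=t\kappa-\binom\kappa2$. Before any merge, the focal paper of that construction has $|\NF|=2(n-\kappa)+c$, $|\NB|=n$, and $|\NR|=c$. Its index is then
\[
\frac{n-2\kappa+c}{3n-2\kappa+2c},
\]
which is already at least $1/3$ whenever $c\ge4\kappa$. For example, $K_{5,5}$ with $\kappa=3$ gives $n=10$, $c=12$, and index $16/48=1/3$. The partition into singletons is thus a solution, although $K_{5,5}$ has no triangle.
\end{remark}

\section{Concluding Remarks}
\label{sec-end}

For every fixed rational threshold strictly between $0$ and $1$, the hardness of bringing one paper up to the threshold comes from a single effect. Merging a paper into a reference of the focal paper removes it from the denominator, but brings in the papers that cite it. Choosing a few merges well then encodes the search for a clique.

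Our construction needs $d<1$, and we make no claim about $d=1$ or about adding and deleting papers. Its budget is quadratic in the clique size. It would be interesting to know whether a linear budget suffices under the same restrictions, since this would give sharper conditional lower bounds on the running time.

\begin{thebibliography}{10}

\bibitem{vB}
R.~van Bevern, C.~Komusiewicz, R.~Niedermeier, M.~Sorge, and T.~Walsh.
H-index manipulation by merging articles: Models, theory, and experiments.
\emph{Artificial Intelligence}, 240:19--35, 2016.

\bibitem{DF}
R.~G. Downey and M.~R. Fellows.
Fixed-parameter tractability and completeness II: On completeness for W[1].
\emph{Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{FO}
R.~J. Funk and J.~Owen-Smith.
A dynamic network measure of technological change.
\emph{Management Science}, 63(3):791--817, 2017.

\bibitem{GKOSS}
S.~Gaspers, E.~J. Kim, S.~Ordyniak, S.~Saurabh, and S.~Szeider.
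Don't be strict in local search!
In \emph{Proceedings of AAAI}, 2012. arXiv:1208.1688.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem{KA}
B.~de Keijzer and K.~R. Apt.
The H-index can be easily manipulated.
\emph{Bulletin of the EATCS}, 110:79--85, 2013.

\bibitem{PE}
C.~Pavlou and E.~Elkind.
Manipulating citation indices in a social context.
In \emph{Proceedings of AAMAS}, 2016.

\bibitem{WWE}
L.~Wu, D.~Wang, and J.~A. Evans.
Large teams develop and small teams disrupt science and technology.
\emph{Nature}, 566:378--382, 2019.

\bibitem{Y24}
Y.~Yang.
How hard is it to impact the impact of your paper?
In \emph{Proceedings of IJCAI}, pages 3023--3031, 2024.

\bibitem{Y26}
Y.~Yang.
How hard is it to impact the impact of your paper?
Full version, arXiv:2607.22737, July 2026.

\end{thebibliography}

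\end{document}
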